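# Adaptive Validation in Spatial Settings: Unknown Smoothness Costs a Factor $(\log N)^{1/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spatial predictive method is usually validated at one set of sites and used at another. Burt, Shen and Broderick bounded the error of nearest-neighbor estimates of test risk when the average loss is Lipschitz. Optimally weighted estimators do better, but they require knowing how smooth the average loss is. We remove both the Lipschitz assumption and the need for this knowledge. For $N$ validation sites and arbitrary test sites in any metric space, we construct a single estimator whose error is within a factor $O((\log N)^{1/4})$ of the minimax error, for every concave modulus of continuity at once. We prove that, at a fixed confidence level, no estimator improves the order of this factor on all designs. By contrast, weighted averages chosen from the sites alone can lose a factor of order $N^{1/4}$. Our estimator also retains the original bound up to a universal constant, and it is consistent whenever the average loss is continuous at the test sites.

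## 1 INTRODUCTION

Maps of temperature, wind and air pollution are checked against measurements from monitoring stations. The stations rarely sit where predictions are needed, so the errors observed there must be carried over to other locations. How far they can safely be carried depends on how quickly the average loss varies in space, which is seldom known. The average loss depends on both the physical field and the predictive method, and either can be rough at some spatial scales and smooth at others.

Burt, Shen and Broderick (2025) formulated this problem with fixed validation and test sites. Their main theorem bounds the error of a $k$-nearest neighbor estimator for an $L$-Lipschitz average loss. Their spatial nearest neighbor (SNN) method minimizes this bound over $k$, with $L$ replaced by $1$, and is consistent under infill asymptotics.

If the smoothness is known, more is possible. Test risk is a linear functional of the average loss, so a suitably weighted average is minimax up to a constant (Donoho, 1994; Juditsky and Nemirovski, 2009). Kallus (2020) and Armstrong and Kolesár (2021) compute such weights for Lipschitz classes. Lepski's (1991) method handles an unknown member of a nested family of classes. But moduli of continuity are not ordered, and on an irregular design different moduli call for different amounts of averaging at different test sites. We determine what it costs to know nothing about the modulus.

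We first describe the problem and the best guarantee available with a known modulus (Section 2). We then define the factor that an estimator loses against this guarantee (Section 3) and show that it can be polynomial in $N$ for existing estimators (Section 4). Our main theorem reduces the factor to $O((\log N)^{1/4})$ on every design (Section 5.1), and a lower bound shows that this order is exact (Section 5.2). Related work is in Appendix A and proofs are in Appendix B.

## 2 SPATIAL TEST RISK AND TRANSPORT PLANS

Fix test sites $S^{\rm test}_1,\dots,S^{\rm test}_M$ and validation sites $S^{\rm val}_1,\dots,S^{\rm val}_N$, with $N\ge2$, in a metric space $(\mathcal S,d)$. Sites may repeat. Write $d_{mn}=d(S^{\rm test}_m,S^{\rm val}_n)$. For a failure probability $\delta\in(0,1)$, put
$$x=1+\log(1/\delta).$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

### 2.1 Test Risk Without a Smoothness Assumption

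Let $Z_n$ be the loss of a fixed predictive method at the $n$th validation point, and let $\bar\ell(S)$ be its expected loss at location $S$. The *test risk* is
$$R=\frac1M\sum_{m=1}^M\bar\ell(S^{\rm test}_m).$$

**Assumption 1 (Independent, Bounded Losses).** The function $\bar\ell$ takes values in $[0,\Delta]$. The $Z_n$ are independent, lie in $[0,\Delta]$, and satisfy $\mathbb EZ_n=\bar\ell(S^{\rm val}_n)$.

This assumption follows from the data-generating process and bounded loss of Burt, Shen and Broderick (2025).

**Assumption 2 (Modulus $\omega$).** The function $\omega:[0,\infty)\to[0,\Delta]$ is nondecreasing, and $|\bar\ell(S)-\bar\ell(S')|\le\omega(d(S,S'))$ for all $S,S'$.

Assumption 2 places no restriction on $\bar\ell$, since every function satisfies it with its own modulus of continuity. The Lipschitz case is $\omega_L(u)=\min(\Delta,Lu)$. Our upper bounds use the inequality only when $S$ is a test site and $S'$ is a validation site.

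### 2.2 Estimating Test Risk With a Known Modulus

**Definition 1 (Plan).** A *plan* is a nonnegative $M\times N$ matrix $\pi$ whose rows sum to one. Its weights, norm and estimate are
$$w_n(\pi)=\frac1M\sum_m\pi_{mn},\qquad\|\pi\|=\|w(\pi)\|_2,\qquad T(\pi)=\sum_nw_n(\pi)Z_n.$$
The radius of row $m$ is $\mathrm{rad}_m(\pi)=\max\{d_{mn}:\pi_{mn}>0\}$. The transport cost and radius cost are
$$W_\omega(\pi)=\frac1M\sum_{m,n}\pi_{mn}\,\omega(d_{mn}),\qquad B_\omega(\pi)=\frac1M\sum_m\omega(\mathrm{rad}_m(\pi)).$$

Every plan satisfies $\|\pi\|\ge N^{-1/2}$ and $|\mathbb ET(\pi)-R|\le W_\omega(\pi)\le B_\omega(\pi)$.

Let $\pi^{(k)}$ be the plan whose rows are uniform on the $k$ nearest neighbors, with ties included, and let $\rho_k=\max_m\mathrm{rad}_m(\pi^{(k)})$. The main theorem of Burt, Shen and Broderick (2025) states that for $L$-Lipschitz $\bar\ell$, with probability at least $1-\delta$,
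$$|T(\pi^{(k)})-R|\le L\rho_k+\Delta\sqrt{\tfrac12\log\tfrac2\delta}\;\|\pi^{(k)}\|.\tag{1}$$
The same argument applies to any plan and any modulus. Optimizing over plans gives the *oracle bound* $\mathcal E_x(\omega)$, where
$$\mathcal E_z(\omega)=\min_\pi\big\{W_\omega(\pi)+\Delta\sqrt z\,\|\pi\|\big\}.\tag{2}$$

## 3 WE WANT ADAPTIVE ESTIMATORS

Call $\omega:[0,\infty)\to[0,\Delta]$ a *concave modulus* if it is nondecreasing and concave with $\omega(0)=0$. For the given sites, let $\mathcal P_\omega$ be the set of models satisfying Assumptions 1 and 2. The *minimax error* $\varepsilon^*(\omega)$ is the infimum of those $\varepsilon$ for which some estimator satisfies $\Pr(|\hat R-R|>\varepsilon)\le\delta$ throughout $\mathcal P_\omega$.

**Proposition 1 (The Oracle Bound Is the Minimax Error).** For $\delta\le1/8$ and every concave modulus $\omega$,
$$\tfrac1{16}\min\{\Delta,\mathcal E_x(\omega)\}\le\varepsilon^*(\omega)\le\mathcal E_x(\omega).$$

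This is the classical theory of linear functionals in our notation, and we do not claim it as new. Appendix B.1 gives a short proof. The plan attaining (2) depends on $\omega$, so we ask how close one estimator can come for all $\omega$.

**Definition 2 (Adaptation Factor).** Fix the sites and $\delta$. The adaptation factor $\Gamma(\hat R)$ is the infimum of those $\gamma$ such that
$$\Pr\big(|\hat R-R|>\gamma\,\varepsilon^*(\omega)\big)\le\delta$$
for every concave modulus $\omega$ and every model in $\mathcal P_\omega$.

Unlike consistency, this criterion concerns the finite set of sites that we actually have.

## 4 CURRENT ESTIMATORS DO NOT ADAPT

The holdout, nearest neighbors, SNN, and the minimizer of (2) for a guessed modulus all choose their weights before seeing the losses. One design defeats all of them.

**Proposition 2 (Fixed Weights Lose a Polynomial Factor).** Let $\delta\le1/8$. For all $M$ and $N\ge2$, there are sites in $[0,1]$ such that every probability vector $w$ gives
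$$\Gamma\Big(\sum_nw_nZ_n\Big)\ge\frac{N^{1/4}}{8\sqrt x}.$$

See Appendix B.2 for a proof. Weight on nearby sites adds needless variance when $\bar\ell$ is constant, while weight on distant sites adds bias when it is not. An adaptive estimator has to use the losses to decide.

## 5 AN ADAPTIVE ESTIMATOR

### 5.1 Our Bound and Estimator

Let $\kappa$ be the smallest positive integer with $2^{4\kappa}\ge\log_2N$, and set
$$K=2^\kappa,\qquad J=\lceil K^4/\kappa\rceil,\qquad y=x+\kappa.$$
Then $2\le K\le2(\log_2N)^{1/4}$ and $\kappa\le1+\frac14\log_2\log_2N$. Also $K^J\ge N$ and $J\le\min(K^4,2K^4/\kappa)$.

**Theorem 1 (Bound on Estimation Error for Every Modulus).** Let $\delta\in(0,1)$, and let $\pi^0$ be any plan chosen without using the losses. The estimator $\hat R$ defined below uses only the distances $d_{mn}$, the losses, $\Delta$, $\delta$ and $\pi^0$. There is a universal constant $C$ such that, under Assumptions 1 and 2, with probability at least $1-\delta$,
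$$|\hat R-R|\le C(\log N)^{1/4}\,\min_\pi\big\{W_\omega(\pi)+\Delta\sqrt x\,\|\pi\|\big\}.\tag{3}$$
On the same event,
$$|\hat R-R|\le C\big\{B_\omega(\pi^0)+\Delta\sqrt x\,\|\pi^0\|\big\},\tag{4}$$
$$|\hat R-R|\le C\min_k\big\{B_\omega(\pi^{(k)})+\Delta\sqrt y\,\|\pi^{(k)}\|\big\},\tag{5}$$
$$|\hat R-R|\le C\,\mathcal E_y(\omega_L)\quad\text{if }\bar\ell\text{ is }L\text{-Lipschitz}.\tag{6}$$

We prove Theorem 1 in Appendices B.3–B.6. The main content is (3). Taken one at a time, (4)–(6) are routine applications of Hoeffding's inequality or Lepski's method. We include them to show that (3) does not require giving up these guarantees. In particular, taking $\pi^0=\pi^{(k)}$ in (4) recovers (1) up to a constant.

**The Estimator.** Rescale so that $\Delta=1$. For each dyadic trial accuracy $r\le1$, put $\sigma=r/(K\sqrt x)$ and $t_i=2^i\sigma/K$ for $0\le i\le\kappa$.

1. Form a reference plan from $\pi^0$, a nearest-neighbor plan and a Lipschitz plan, using those whose norms are small enough for accuracy $r$ (Appendix B.6). Discard $r$ if there are none.
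2. Divide the test sites into at most $J$ groups, according to how heavily loaded their validation neighbors are. On group $j$, build plans $\pi^{j0},\dots,\pi^{j\kappa}$, where $\pi^{ji}$ competes with all plans of norm at most $t_i$ for all moduli at once (Appendix B.4).
3. Let $D_{ji}=T(\pi^{ji})-T(\pi^{j,i-1})$ and $D_i=(D_{ji})_j$. Start from the least noisy estimates and add thresholded corrections:
$$U_r=\sum_jT(\pi^{j0})+\sum_{i=1}^\kappa\big[\Psi_i(D_i)-\Psi_i(-D_i)\big],\qquad\Psi_i(v)=\max_{|A|\le2p_i}\sum_{j\in A}(v_j-\lambda_i).\tag{7}$$
Here $A$ may be empty, $\lambda_i=3200\sqrt{ix}\,t_i$, and $p_i=\lceil J8^{-i}\rceil+3K^22^{-i}$. If $\sigma<N^{-1/2}$, skip step 2 and let $U_r$ be the estimate given by the reference plan.

Finally, intersect the intervals $[U_r-C_0r,\,U_r+C_0r]\cap[0,1]$ in order of decreasing $r$, where $C_0$ is a universal constant fixed in Appendix B.6. Let $\hat R$ be the midpoint of the last nonempty intersection, or $1/2$ if there is none.

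**The Gain Can Be Polynomial.** Take $\Delta=1$, $M=N=2n$ and $\bar\ell(z)=\sqrt z$ on $[0,1]$, so that $\omega(u)=\min(1,\sqrt u)$. Place $n$ test sites at $0$. For $1\le i\le n$, place a test site at $\frac12+\frac i{2n}$, and validation sites at $i/n^2$ and $\frac12+\frac{2i-1}{4n}$.

The pair $(0,n^{-2})$ forces $L\ge n$, even if the Lipschitz condition is imposed only on the sites. Half of the test sites are at least $1/(4n)$ from every validation site. So the right side of (1) is at least $1/4$ for every $k$, and even $\mathcal E_x(\omega_L)\ge1/8$. The bound (5) is $\gtrsim\min_k(\sqrt{k/N}+k^{-1/2})\gtrsim N^{-1/4}$. Matching the sites one to one shows that (3) is $\lesssim(\log N)^{1/4}\sqrt{x/N}$.

### 5.2 Our Method Is Optimal and Consistent

**Theorem 2 (The Price of an Unknown Modulus).** Let $\delta\le1/8$. There are universal constants $c,C',N_0>0$ with the following properties.

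1. On every design in every metric space, our estimator has $\Gamma\le C'(\log N)^{1/4}$.
2. For all $N\ge N_0$ and $M\ge\sqrt N$, there are sites in $[0,1]$ on which every estimator has $\Gamma\ge c(\log N)^{1/4}/\sqrt x$.

We prove Theorem 2 in Appendix B.7. For intuition, a design can hold about $\log N/\log\log N$ clusters whose roughness can be set almost independently by one modulus. Suppose that $s$ clusters are rough, and that each of these contributes noise $v$ and signal $v$. An oracle that knows which clusters are rough has error of order $v\sqrt s$. When both the clusters and the scale $v$ are unknown, the total signal $sv$ stays undetectable up to $s\asymp\sqrt{\log N}$. The ratio of the two errors is then $\sqrt s\asymp(\log N)^{1/4}$.

**Corollary 1 (Consistency Under Continuity).** Suppose that Assumption 1 holds and that $\bar\ell$ is continuous at each test site. Suppose that every neighborhood of each test site contains infinitely many terms of the validation sequence. Let $k_N$ minimize $\rho_k+k^{-1/2}$, and take $\pi^0=\pi^{(k_N)}$ and $\delta=1/(k_N+1)$. Then $\hat R\to R$ in probability.

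See Appendix B.8 for a proof.

## 6 DISCUSSION

At a fixed confidence level, the worst-case cost of not knowing the modulus of continuity has order exactly $(\log N)^{1/4}$. The upper bound needs no condition on the dimension, the overlap of the two sets of sites, or the range of distances.

**Constants and Computation.** The estimator requires convex programs, sorting and monotone one-dimensional searches. It never searches over general moduli. Our constants are large, and we make no claim about empirical performance.

**Particular Designs.** The lower bound uses many test sites and a design with many spatial scales. Other designs may allow a smaller factor. We have not determined the best factor for each design, or its exact dependence on $\delta$.

**Confidence Intervals.** The right side of (3) involves the unknown modulus. It guarantees accuracy but does not supply a computable confidence interval.

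# Appendix

## A EXTENDED RELATED WORK

### A.1 Spatial Inference With Fixed Sites

Burt, Berlinghieri, Bates and Broderick (2025) bound bias by a Wasserstein distance to obtain confidence intervals for spatial associations. They take the Lipschitz constant as an input, as do Armstrong and Kolesár (2021) for treatment effects. The local infill condition in Corollary 1 is due to Burt, Berlinghieri and Broderick (2025), who use it with a Lipschitz mean.

### A.2 Adaptive Estimation of Linear Functionals

Cai and Low (2005) study adaptation over convex classes in Gaussian models through a between-class modulus. Cai and Low (2004) and Juditsky and Nemirovski (2018) treat finite unions of convex classes, with bounds involving the logarithm of the number of classes. These general theories do not evaluate the cost of adapting over all moduli of continuity on an arbitrary design, and we are not aware of an earlier result that does.

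### A.3 Techniques We Build On

Our last step is Lepski's method in the intersection-of-intervals form of Goldenshluger and Nemirovski (1997). Estimating a sparse sum by thresholding, and bounding its difficulty by a mixture over supports, follow Cai and Low (2004) and Collier et al. (2017, 2018). Mixing over scales is standard in adaptive testing (Spokoiny, 1996).

Lemma 1 is the filtering step of Lin and Vitter (1992). Lemma 3 combines solutions at geometric scales, in the spirit of Goel and Estrin (2005) and Goel and Meyerson (2006). The new ingredients are the grouping in Lemma 4, which reduces adaptation over all moduli to sparse-sum problems, and the design in Appendix B.7, which shows that the resulting order cannot be improved.

## B PROOFS OF CLAIMS

Throughout, $\Delta=1$. We use four published results. In the first three, $Z$ has independent coordinates in $[0,1]$.

**(F1)** (Hoeffding, 1963.) For $v\neq0$ and $u>0$, $\Pr(v\cdot(Z-\mathbb EZ)\ge u)\le\exp(-2u^2/\|v\|_2^2)$.

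**(F2)** (Talagrand, 1995; see Boucheron et al., 2013, Chapter 7.) If $F$ is convex and $a$-Lipschitz in the Euclidean norm, then $\Pr(|F(Z)-\operatorname{med}F(Z)|>u)\le4e^{-u^2/(4a^2)}$. Hence $\|F(Z)-\mathbb EF(Z)\|_{\psi_2}\lesssim a$. Here $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm, for which $\Pr(|X|>u)\le2\exp(-u^2/\|X\|_{\psi_2}^2)$.

**(F3)** (Goldstein, 2010.) Let $X_n$ be independent and centered, with total variance $V>0$. The 1-Wasserstein distance between $\sum_nX_n$ and $\mathcal N(0,V)$ is at most $\sum_n\mathbb E|X_n|^3/V$. Taking $X_n=v_n(Z_n-\mathbb EZ_n)$ shows that every odd 1-Lipschitz function $\eta$ satisfies
$$|\mathbb E\,\eta(v\cdot(Z-\mathbb EZ))|\le\|v\|_\infty.$$

**(F4)** (Bretagnolle–Huber; see Tsybakov, 2009, Chapter 2.) The two error probabilities of any test between $P_0$ and $P_1$ sum to at least $\frac12e^{-\mathrm{KL}(P_1\|P_0)}$.

All our lower bounds use Bernoulli losses. These fit the model of Burt, Shen and Broderick (2025): take the response $\mathbf 1\{\epsilon\le\bar\ell(S)\}$ with uniform noise $\epsilon$, the zero predictor, and absolute loss.

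### B.1 Proof of Proposition 1

The upper bound follows by applying (F1) to the minimizer in (2).

For the lower bound, note that $\omega\circ d$ is a pseudometric. Let $g$ range over the functions on the sites that are 1-Lipschitz for it, and write $Qg=\frac1M\sum_mg(S^{\rm test}_m)$. Up to additive constants, these functions form a compact convex set. With $w$ ranging over probability vectors, Kantorovich–Rubinstein duality and the minimax theorem give
$$\mathcal E_x(\omega)=\min_w\max_{g,\ \|a\|_2\le\sqrt x}\Big\{Qg-\sum_nw_n\big(g(S^{\rm val}_n)-a_n\big)\Big\}=\max_{g,\ \|a\|_2\le\sqrt x}\Big\{Qg-\max_n\big(g(S^{\rm val}_n)-a_n\big)\Big\}.$$

Take a maximizer, shift $g$ so that the maximum over $n$ is zero, and extend $g$ to $\mathcal S$ with the same Lipschitz constant. Its positive part $f$ satisfies $Qf\ge\mathcal E_x(\omega)$ and $\sum_nf(S_n^{\rm val})^2\le x$. If $x\le N$, then $f\le1$ at some validation site, so $f\le2$ everywhere. If $x>N$, use $f\equiv1$ instead.

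The Bernoulli models with means $\frac12$ and $\frac12+f/8$ belong to $\mathcal P_\omega$. Their test risks differ by at least $\min\{1,\mathcal E_x(\omega)\}/8$. Their KL divergence is at most $4\sum_n(f(S_n^{\rm val})/8)^2\le x/16$. For $\delta\le1/8$ we have $\frac12e^{-x/16}>2\delta$, so (F4) gives the claim. ∎

### B.2 Proof of Proposition 2

Put all test sites and $n=\lfloor\sqrt N\rfloor$ validation sites at $0$. Put the other validation sites at $1$. Let $\alpha$ be the total weight at $0$.

**Case 1: $\alpha\le1/2$.** Take $\bar\ell(z)=z$. The error is surely $1-\alpha\ge1/2$, whereas $\varepsilon^*(\omega_1)\le\sqrt{x/n}$. Hence $\Gamma\ge\frac12\sqrt{n/x}\ge N^{1/4}/(8\sqrt x)$.

**Case 2: $\alpha>1/2$.** Then $\|w\|_2\ge N^{-1/4}/2$. Take Bernoulli$(1/2)$ losses. The error $X$ has $\mathbb EX^2=\|w\|_2^2/4$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Paley–Zygmund inequality gives $\Pr(|X|\ge\|w\|_2/4)\ge3/16>\delta$. Since $\varepsilon^*(0)\le\sqrt{x/N}$, the claim follows. ∎

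### B.3 Preliminary Lemmas on Plans

For a set $G$ of test indices, let $\mu(G)=|G|/M$ be its *mass*. A *plan on $G$* has rows indexed by $G$ only. We define $w$, $\|\cdot\|$, $T$ and $B=B_\omega$ as before, keeping the normalization $1/M$. The definitions of $w$ and $\|\cdot\|$ also apply to nonnegative matrices $\gamma$ whose row sums are at most one. The *deficit* of such a matrix is $\frac1M\sum_{m\in G}(1-\sum_n\gamma_{mn})$.

Because weights are nonnegative, restrictions to disjoint sets $G_j$ satisfy
$$\sum_j\|\pi|_{G_j}\|^2\le\|\pi\|^2.\tag{8}$$
The *join* of several plans takes, for each test site, the row of smallest radius. Its norm is at most the sum of their norms. All ties and other choices below are resolved by fixed rules.

**Lemma 1 (Rounding).** For each $\omega$ and $z>0$, some plan has $B_\omega(\pi)+\sqrt z\|\pi\|\le2\mathcal E_z(\omega)$.

*Proof.* Start from a minimizer in (2). In each row, keep the entries for which $\omega(d_{mn})$ is at most twice its average under that row. By Markov's inequality, they carry at least half of the row. Renormalizing therefore at most doubles each weight. ∎

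**Lemma 2 (Trimming).** Let $t,u>0$. Suppose that $\gamma$ has rows indexed by $G$, deficit at most $u$ and norm at most $t$. Then there is a plan $\gamma'$ on a set $G'\subset G$, supported within the support of $\gamma$, such that
$$\mu(G\setminus G')\le4u,\qquad\|\gamma'\|\le2t,\qquad\|w(\gamma')\|_\infty\le2t^2/u.$$

*Proof.* Set to zero the columns with $w_n(\gamma)>t^2/u$. Their total weight is at most $(u/t^2)\|\gamma\|^2\le u$, so the deficit is now at most $2u$. The rows with sum below $1/2$ then have mass at most $4u$. Discard them and renormalize the others. ∎

The next lemma builds one plan that competes with all plans of a given norm, whatever the modulus.

**Lemma 3 (One Plan for All Moduli).** Let $\mu=\mu(G)>0$, let $a\ge1$ be an integer, and suppose that some plan on $G$ has norm at most $t$. Then there is a plan $\psi$ on a set $G'\subset G$ such that
$$\mu(G\setminus G')\le\mu K^{-a},\qquad\|\psi\|\le2at,\qquad\|w(\psi)\|_\infty\le16t^2K^a/\mu.$$
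Moreover, $B_\omega(\psi)\le8K\,B_\omega(\pi)$ for every nondecreasing $\omega\ge0$ and every plan $\pi$ on $G$ with $\|\pi\|\le t$.

*Proof.* For $1\le l\le a$, put $u_l=\mu K^{-l}/4$. Let $\tau_l$ be the smallest of the distances $d_{mn}$ for which some matrix on $G$, supported on pairs at distance at most $\tau_l$, has deficit at most $u_l$ and norm at most $t$. It exists by hypothesis.

Trim such a matrix by Lemma 2 to get a plan $\psi^l$, which misses mass at most $4u_l$. Let $\psi$ give each site its row from the first $\psi^l$ that covers it. The missed mass is at most $4u_a$. The two norm bounds follow by summing those of Lemma 2 over $l$.

The sites that use $\psi^l$ have mass at most $4Ku_l$ and radius at most $\tau_l$. Hence
$$B_\omega(\psi)\le4K\sum_lu_l\,\omega(\tau_l).$$

Now let $\pi$ be a plan on $G$ with $\|\pi\|\le t$. The rows of $\pi$ with radius at least $\tau_l$ have mass greater than $u_l$. Otherwise the remaining rows, which exist since $u_l<\mu$, would contradict the minimality of $\tau_l$.

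So the decreasing rearrangement of $m\mapsto\omega(\mathrm{rad}_m(\pi))$ on $(0,\mu]$ is at least $\omega(\tau_l)$ on $(u_l/K,u_l]$. These intervals are disjoint and have lengths at least $u_l/2$. Therefore $B_\omega(\pi)\ge\frac12\sum_lu_l\,\omega(\tau_l)$. ∎

### B.4 Grouping the Test Sites

Fix $r>0$, and recall that $\sigma=r/(K\sqrt x)$ and $t_i=2^i\sigma/K$. Fix a plan $\pi^{\rm ref}$ with $\|\pi^{\rm ref}\|\le3K\sigma$. We want error of order $r$ under either of two hypotheses:

- **(H1)** $B(\pi^{\rm ref})\le r$.
- **(H2)** Some plan $\pi^*$ has $\|\pi^*\|\le\sigma$ and $B(\pi^*)\le r/K$.

Applying Lemma 3 to all test sites needs $a=J$, which inflates the norm too much. We use that plan only to form groups and to serve a few exceptional sites. Within each group, a constant value of $a$ is then enough.

**Lemma 4 (Group Plans).** Suppose that $\sigma\ge N^{-1/2}$. From the distances, $\sigma$ and $\pi^{\rm ref}$, one can construct at most $J$ disjoint groups $G_j$, which together miss mass at most $\sigma$, and plans $\pi^{ji}$ on $G_j$ for $0\le i\le\kappa$, with the following properties. Write $\nu_{ji}=w(\pi^{ji})-w(\pi^{j,i-1})$ for $i\ge1$.

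(a) $\big\|\sum_jw(\pi^{j0})\big\|_2\le400\big(\sqrt J\,t_0+\|\pi^{\rm ref}\|\big)$.

(b) For every set $A$ of groups, $\big\|\sum_{j\in A}|\nu_{ji}|\big\|_2\le800\,t_i\sqrt{|A|}$. Absolute values are taken coordinatewise.

(c) $\sum_j\|\nu_{ji}\|_\infty\lesssim t_i$.

(d) Under (H1) or (H2), there are $i_j\in\{0,\dots,\kappa\}$ and $b_j\ge0$ such that
$$B(\pi^{ji})\le b_j\ \text{ for }i\ge i_j,\qquad\sum_jb_j\le17r,\qquad\sum_{j:\,i_j\ge1}4^{i_j}\le4K^2.$$

*Proof.* **A fallback plan.** Apply Lemma 3 to all test sites, with $t=\sigma$ and $a=J$. This is allowed because the uniform plan has norm $N^{-1/2}$. The missed mass is at most $K^{-J}\le1/N\le\sigma$. Give the missed sites their nearest-neighbor rows, and join the result with $\pi^{\rm ref}$. The resulting plan $\phi$ has
$$\|\phi\|\le(2J+1+3K)\sigma\le3K^4\sigma.$$
Its radii are at most those of $\pi^{\rm ref}$. Nearest-neighbor rows have the smallest possible radius, so under (H2),
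$$B(\phi)\le(8K+1)B(\pi^*)\le9r.\tag{9}$$

**The groups.** Define the load of test site $m$ as $c_m=\sum_n\phi_{mn}w_n(\phi)$. The average load is $\|\phi\|^2$. Rank the sites by decreasing load. For $1\le j\le J$, let $G_j$ contain the sites with ranks in $(MK^{-j},MK^{1-j}]$, and omit empty groups without renumbering. The ungrouped mass is at most $K^{-J}\le\sigma$.

For $z\ge1$ we have $\lfloor z\rfloor-\lfloor z/K\rfloor\ge\lfloor z\rfloor/2\ge z/4$. So $\mu_j=\mu(G_j)$ satisfies
$$K^{1-j}/4\le\mu_j\le K^{1-j}.$$
By the ranking, each site in $G_j$ has load at most $K^j\|\phi\|^2$. Hence for $E\subset G_j$,
$$\|\phi|_E\|^2\le\langle w(\phi|_E),w(\phi)\rangle=\frac1M\sum_{m\in E}c_m\le9K^{8+j}\sigma^2\mu(E).\tag{10}$$

**The plans.** Let $v_j=\|\pi^{\rm ref}|_{G_j}\|$ and $t_{ji}=\max(t_i,v_j)$. Form two plans on subsets of $G_j$:

- the plan of Lemma 3 with $t=t_{ji}$ and $a=24$, which exists because $t_{ji}\ge v_j$;
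- the trimming of $\pi^{\rm ref}|_{G_j}$ by Lemma 2, with $t=v_j$ and $u=\mu_jK^{-24}/4$.

On sites covered by both, let $\pi^{ji}$ be their join. On the other sites of $G_j$, which have mass at most $2\mu_jK^{-24}$, let $\pi^{ji}$ agree with $\phi$. The plan $\pi^{ji}$ depends on $i$ only through $t_{ji}$.

Split $w(\pi^{ji})=w'_{ji}+w''_{ji}$ according to these two kinds of site. Lemmas 2 and 3 give
$$\|w'_{ji}\|_2\le50t_{ji},\qquad\|w'_{ji}\|_\infty\le\frac{24t_{ji}^2K^{24}}{\mu_j}\le t_{ji}^2K^{30+j},\qquad\|w'_{ji}\|_1\le K^{1-j}.\tag{11}$$
By (10), $\|w''_{ji}\|_2^2\le18K^{-15}\sigma^2\le K^{-10}\sigma^2$. Hence
$$\|w''_{ji}\|_2\le t_0/J.\tag{12}$$

**Proof of (a) and (b).** Groups with distant indices have nearly orthogonal weights. Indeed, for $j'\ge j+32$, (11) gives
$$\langle w'_{ji},w'_{j'i}\rangle\le\|w'_{ji}\|_\infty\|w'_{j'i}\|_1\le t_{ji}^2K^{31+j-j'}.$$
For $|j-j'|\le31$, the inner product is at most $2500(t_{ji}^2+t_{j'i}^2)/2$. Summing over pairs,
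$$\Big\|\sum_{j\in A}w'_{ji}\Big\|_2^2\le(63\cdot2500+2)\sum_{j\in A}t_{ji}^2\le397^2\sum_{j\in A}t_{ji}^2.$$
Together with (12), this yields
$$\Big\|\sum_{j\in A}w(\pi^{ji})\Big\|_2\le400\Big(\sum_{j\in A}t_{ji}^2\Big)^{1/2}.\tag{13}$$

Part (a) follows from (13) and (8). For (b), note that $\nu_{ji}=0$ if $v_j\ge t_i$. For every other group, $t_{j,i-1}\le t_{ji}=t_i$. Apply (13) to these groups at indices $i$ and $i-1$, and use $|\nu_{ji}|\le w(\pi^{ji})+w(\pi^{j,i-1})$.

**Proof of (c).** Put $z_j=t_iK^j$. By the same observation, (11) and (12),
$$\sum_j\|\nu_{ji}\|_\infty\le2t_i\sum_j\min\{50,\ K^{30}z_j,\ K/z_j\}+2t_0.$$
In the last sum, the terms with $z_j\le K^{-30}$ total at most $2$, as do those with $z_j\ge K$. At most $31$ terms remain.

**Proof of (d).** Every row of $\pi^{ji}$ has radius at most that of $\pi^{\rm ref}$. So under (H1), take $i_j=0$ and $b_j=B(\pi^{\rm ref}|_{G_j})$.

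Under (H2), let $i_j$ be the least $i\ge0$ with $t_i\ge\|\pi^*|_{G_j}\|$. It is at most $\kappa$, since $t_\kappa=\sigma$. For $i\ge i_j$, Lemma 3 gives
$$B(\pi^{ji})\le b_j:=8K\,B(\pi^*|_{G_j})+B(\phi|_{G_j}).$$
By (9), $\sum_jb_j\le17r$. If $i_j\ge1$, then $2^{i_j}\sigma/K<2\|\pi^*|_{G_j}\|$. Squaring and using (8) gives the last claim. ∎

### B.5 Estimation at One Trial Accuracy

**Proposition 3 (Fluctuation and Bias of $U_r$).** If $\|\pi^{\rm ref}\|\le3K\sigma$, then
$$\|U_r-\mathbb EU_r\|_{\psi_2}\lesssim K\sigma/\sqrt\kappa+\|\pi^{\rm ref}\|.$$
If (H1) or (H2) also holds, then $|\mathbb EU_r-R|\lesssim r$.

*Proof.* If $\sigma<N^{-1/2}$, then $U_r=T(\pi^{\rm ref})$ and (H2) is impossible, so both claims are immediate. Otherwise $U_r$ is given by (7), with the plans of Lemma 4.

**Step 1: Fluctuation.** Each $\Psi_i(\pm D_i)$ is a maximum of affine functions of $Z$. By Lemma 4(b), their gradients have norm at most $800t_i\sqrt{2p_i}$. So (F2), Lemma 4(a) and the triangle inequality give
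$$\|U_r-\mathbb EU_r\|_{\psi_2}\lesssim\sqrt J\,t_0+\|\pi^{\rm ref}\|+\sum_{i=1}^\kappa t_i\sqrt{p_i}.$$
The last sum satisfies
$$\sum_{i=1}^\kappa t_i\sqrt{p_i}\lesssim t_0\sum_{i=1}^\kappa\big(\sqrt J\,2^{-i/2}+K2^{i/2}\big)\lesssim t_0\big(\sqrt J+K^{3/2}\big).$$
The first claim follows because $t_0=\sigma/K$, $J\le2K^4/\kappa$ and $\kappa\le K$.

**Step 2: The cap on $|A|$ barely changes the mean.** Assume (H1) or (H2), and take $i_j$ and $b_j$ from Lemma 4(d). Define
$$R_j=\frac1M\sum_{m\in G_j}\bar\ell(S^{\rm test}_m),\qquad\beta_{ji}=\mathbb ET(\pi^{ji})-R_j,\qquad\theta_{ji}=\beta_{ji}-\beta_{j,i-1},\qquad\xi_{ji}=D_{ji}-\theta_{ji}.$$
Then $|\beta_{ji}|\le b_j$ for $i\ge i_j$, and $|\theta_{ji}|\le2b_j$ for $i>i_j$. Let $\eta_i(u)=(u-\lambda_i)_+-(-u-\lambda_i)_+$ be the soft-thresholding function. Removing the cap in (7) gives
$$\tilde U=\sum_j\tilde U_j,\qquad\tilde U_j=T(\pi^{j0})+\sum_{i=1}^\kappa\eta_i(D_{ji}).$$

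Fix $i\ge1$, and let $\mathcal I_i=\{j:|\theta_{ji}|>\lambda_i/2\}$. At most $4K^24^{-i}\le2K^22^{-i}$ groups have $i_j\ge i$. Every other member of $\mathcal I_i$ has $b_j>\lambda_i/4$. Since $\lambda_i=3200\sqrt i\,2^ir/K^2$, there are at most $68r/\lambda_i\le K^22^{-i}$ of these. So $|\mathcal I_i|\le p_i$.

By (F1) and Lemma 4(b), for any set $A$ of groups and any fixed signs,
$$\Pr\Big(\sum_{j\in A}\pm\xi_{ji}\ge|A|\lambda_i/2\Big)\le e^{-8i|A|}.\tag{14}$$
Let $\Omega_i$ be the event that at least $p_i$ groups have $|\xi_{ji}|>\lambda_i/2$. A union bound over sets and signs gives
$$\Pr(\Omega_i)\le(2eJ/p_i)^{p_i}e^{-8ip_i}\le\big(2e\,8^ie^{-8i}\big)^{p_i}\le e^{-p_i}\le e^{-K}.$$

Outside $\Omega_i$, at most $2p_i$ groups have $|D_{ji}|>\lambda_i$, so the cap has no effect. On $\Omega_i$, the maximum in $\Psi_i$ can still include all positive terms from $\mathcal I_i$, and each other term is at most $|\xi_{ji}|$. Thus
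$$0\le\sum_j(\pm D_{ji}-\lambda_i)_+-\Psi_i(\pm D_i)\le\mathbf 1_{\Omega_i}\sum_j|\xi_{ji}|.$$
By Cauchy–Schwarz, the expectation of the right side is at most $800Jt_ie^{-K/2}$. This is $\lesssim t_i$, because $J\le K^4$. Summing over $i$ gives
$$|\mathbb EU_r-\mathbb E\tilde U|\lesssim\sigma.\tag{15}$$

**Step 3: The bias within a group.** Fix $j$ and set $\lambda_0=0$. Let $i'$ be the largest $i\in\{0,\dots,\kappa\}$ such that $i\le i_j$ or $\lambda_i\le4b_j$. Then $i'\ge i_j$ and $\lambda_{i'}\le\lambda_{i_j}+4b_j$.

For $i\le i'$, use $|\eta_i(u)-u|\le\lambda_i$ and telescope. Since $\lambda_i\ge2\lambda_{i-1}$,
$$\Big|\mathbb ET(\pi^{j0})+\sum_{i=1}^{i'}\mathbb E\eta_i(D_{ji})-R_j\Big|\le|\beta_{ji'}|+2\lambda_{i'}\le9b_j+2\lambda_{i_j}.$$

For $i>i'$, we have $|\theta_{ji}|\le2b_j<\lambda_i/2$. So $\eta_i(D_{ji})$ and $\eta_i(\xi_{ji})$ both vanish when $|\xi_{ji}|\le\lambda_i/2$, and they always differ by at most $2b_j$. By (14) and (F3),
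$$|\mathbb E\eta_i(D_{ji})|\le4b_je^{-8i}+\|\nu_{ji}\|_\infty.$$
Combining the two ranges of $i$,
$$|\mathbb E\tilde U_j-R_j|\le10b_j+2\lambda_{i_j}+\sum_{i=1}^\kappa\|\nu_{ji}\|_\infty.$$

**Step 4: Summing over groups.** Lemma 4(c) and (d) give
$$\sum_jb_j\le17r,\qquad\sum_j\lambda_{i_j}\le\frac{3200\,r}{K^2}\sum_{j:\,i_j\ge1}4^{i_j}\lesssim r,\qquad\sum_{i,j}\|\nu_{ji}\|_\infty\lesssim\sigma.$$
Also $|R-\sum_jR_j|\le\sigma\le r$. Together with (15), these bounds prove the second claim. ∎

### B.6 Proof of Theorem 1

All the bounds are monotone in $\omega$. We may therefore take $\omega$ to be the smallest nonnegative nondecreasing function that satisfies Assumption 2 on test–validation pairs.

**The reference plan.** Let $L_{\max}$ be the reciprocal of the smallest positive $d_{mn}$, or $0$ if there is none. For $L\ge L_{\max}$, the functions $\omega_L$ and $\omega_{L_{\max}}$ agree on all the distances $d_{mn}$. For $r\in\{1,\frac12,\frac14,\dots\}$, consider three candidates:

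1. the plan $\pi^0$, if $r\ge r_0:=\sqrt x\|\pi^0\|$;
2. the plan $\pi^{(k)}$ for the smallest $k$ with $\sqrt y\|\pi^{(k)}\|\le r$, if there is one;
3. the plan of Lemma 1 for $(\omega_L,y)$, at the largest $L\in[0,L_{\max}]$ with $2\mathcal E_y(\omega_L)\le r$, if any $L$ qualifies.

In the third case a largest $L$ exists, because $\mathcal E_y(\omega_L)$ is continuous in $L$.

Retain $r$ if at least one candidate exists, and let $\pi^{\rm ref}$ be the join of the candidates. Then
$$\|\pi^{\rm ref}\|\le\frac{2r}{\sqrt y}+\frac{r_0}{\sqrt x}\mathbf 1\{r\ge r_0\}\le\frac{3r}{\sqrt x}=3K\sigma.$$
Every retained $r$ is at least $N^{-1/2}$. So at most $1+\frac12\log_2N\le K^4\le e^{4\kappa}$ values are retained.

**A common event.** Since $y\le2x\kappa$, we have $K\sigma/\sqrt\kappa\le\sqrt2\,r/\sqrt y$. By Proposition 3, we can fix a universal $C_0$ with two properties. First, $|\mathbb EU_r-R|\le C_0r/2$ under (H1) or (H2). Second, for every retained $r$,
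$$\Pr\big(|U_r-\mathbb EU_r|>C_0r/2\big)\le2e^{-4y}+2e^{-4xr^2/r_0^2}\,\mathbf 1\{r\ge r_0\}.$$
These probabilities sum to at most
$$2e^{-4x}+2\sum_{l\ge0}e^{-4x4^l}\le6e^{-4x}\le\delta.$$
From now on, suppose that none of these deviations occurs.

**Valid trial accuracies.** Let $r^*$ be the smallest of
$$2K\mathcal E_x(\omega),\qquad B(\pi^0)+\sqrt x\|\pi^0\|,\qquad\min_k\{B(\pi^{(k)})+\sqrt y\|\pi^{(k)}\|\},\qquad2\mathcal E_y(\omega_L).$$
The last is included only if $\bar\ell$ is Lipschitz, with $L$ its least Lipschitz constant. We claim that every dyadic $r\in[r^*,1]$ is retained and satisfies (H1) or (H2).

Suppose that $r$ is at least the first quantity. Then Lemma 1 gives (H2). Also $r\ge K\sqrt{x/N}\ge\sqrt{y/N}=\sqrt y\|\pi^{(N)}\|$, so candidate 2 exists.

Suppose that $r$ is at least one of the other three quantities. Then the corresponding candidate exists and has radius cost at most $r$. For candidate 2, this holds because nearest-neighbor radii increase with $k$. For candidate 3, it holds because $\omega_L$ increases with $L$. Joining cannot increase radii, so (H1) holds.

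**Conclusion.** If $r^*>1$, then $|\hat R-R|\le1<r^*$. Otherwise take the dyadic $r\in[r^*,2r^*)$, which is at most $1$. The intervals at $r$ and at all larger trial accuracies contain $R$. Their intersection is thus nonempty, so $\hat R$ lies in the interval at $r$. Hence $|\hat R-R|\le2C_0r\le4C_0r^*$. Since $K\lesssim(\log N)^{1/4}$, this proves (3)–(6). ∎

### B.7 Proof of Theorem 2

Part 1 follows from (3), the bound $|\hat R-R|\le1$, and Proposition 1. We turn to part 2 and take $N$ sufficiently large throughout.

**Parameters.** Set
$$I=\Big\lfloor\frac{\log N}{16\log\log N}\Big\rfloor,\qquad b=I^2,\qquad H=\lfloor\sqrt{\log N}\rfloor,\qquad s=\Big\lfloor\sqrt{\tfrac12I\log H}\Big\rfloor.$$
Then $b^I\le N^{1/8}$, $b^H=N^{o(1)}$, $s\asymp\sqrt{\log N}$ and $1\le s\le I$.

**Sites.** Let $z_j=j/(I+1)$ for $1\le j\le I$. Let $q=\lfloor M/b^I\rfloor/M$, so that $q\ge b^{-I}/2$. Place $Mqb^{I-j}$ test sites at $z_j$, and place the remaining test sites at $0$.

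For $1\le l\le H+1$, place $n_{lj}$ validation sites at $z_j+\tau_{lj}$, where
$$n_{lj}=b^{2(l+I-j)},\qquad\tau_{lj}=N^{\,lI+j-(H+2)I-1}.$$
Call these sites *shell* $(l,j)$. The offsets $\tau_{lj}$ are at most $1/N$, and they increase by factors of $N$ in the lexicographic order of $(l,j)$. The shells contain at most $4b^{2(H+I)}\le N/2$ sites in total. Place the remaining validation sites at $0$.

**Models.** Let $P_0$ have Bernoulli$(1/2)$ losses. For $1\le l\le H$ and $A\subset\{1,\dots,I\}$ with $|A|=s$, put $a_{lj}=\frac14b^{-(l+I-j)}$ and
$$g_{lA}(z)=\sum_{j\in A}a_{lj}\Big(1-\frac{|z-z_j|}{\tau_{l+1,j}}\Big)_+,\qquad\omega_{lA}(u)=\sum_{j\in A}a_{lj}\min\Big(1,\frac u{\tau_{l+1,j}}\Big).$$
Let $P_{lA}$ have Bernoulli losses with mean function $\frac12+g_{lA}$. Since $\sum_ja_{lj}\le1/2$, the function $\omega_{lA}$ is a concave modulus and $P_{lA}\in\mathcal P_{\omega_{lA}}$.

Write $\sigma_l=qb^{-l}$, and note that $\sigma_l\ge N^{-1/2}$. The bump around $z_j$ vanishes at $0$ and on every other cluster. So the test risk under $P_{lA}$ is
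$$R=\tfrac12+\tfrac14s\sigma_l.\tag{16}$$

**Knowing the modulus makes estimation easy.** Consider the following plan. Test sites at $z_j$ average over shell $(l,j)$ if $j\in A$, and over shell $(l+1,j)$ otherwise. Test sites at $0$ average over the validation sites at $0$. The squared norm of this plan is at most
$$s\sigma_l^2+I\sigma_l^2/b^2+2/N\le4s\sigma_l^2.$$

At the distance used by cluster $j$, the term of $\omega_{lA}$ indexed by $j'\in A$ is at most $a_{lj'}/N$, unless $j\notin A$ and $j>j'$. The transport cost is therefore at most
$$\frac1N+\sum_{j'\in A}a_{lj'}\sum_{j>j'}qb^{I-j}\le\frac1N+\frac{s\sigma_l}{4(b-1)}\le2\sigma_l.$$
Proposition 1 now gives
$$\varepsilon^*(\omega_{lA})\le4\sqrt{xs}\,\sigma_l,\qquad\varepsilon^*(0)\le\sqrt{x/N}\le\sqrt{xs}\,\sigma_l.\tag{17}$$

**The mixture is close to $P_0$.** Let $\bar P$ be the average of $P_{lA}$ over uniform $l$ and $A$, and let $\Lambda_{lA}=dP_{lA}/dP_0$. Among validation sites, $g_{lA}$ is nonzero only on shells $(l'',j)$ with $j\in A$ and $l''\le l$. For each $j$, these shells contain at most $2n_{lj}$ sites. So for $l\le l'$,
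$$\mathbb E_0[\Lambda_{lA}\Lambda_{l'A'}]=\prod_n\big(1+4g_{lA}(S_n^{\rm val})\,g_{l'A'}(S_n^{\rm val})\big)\le\exp\Big(\tfrac12|A\cap A'|\,b^{\,l-l'}\Big).$$

For $l<l'$, this is at most $e^{s/(2b)}$. For $l=l'$, it is at most $2^{|A\cap A'|}$. Averaging over $A'$ gives
$$\mathbb E\,2^{|A\cap A'|}=\sum_{V\subset A}\Pr(V\subset A')\le(1+s/I)^s\le e^{s^2/I}\le\sqrt H.$$
Two independent uniform scales coincide with probability $1/H$, so
$$\chi^2(\bar P\,\|\,P_0)\le e^{s/(2b)}-1+H^{-1/2}\longrightarrow0.$$
In particular, the total variation distance between $\bar P$ and $P_0$ is below $1/2$ for large $N$.

**Conclusion.** Suppose that an estimator satisfies the condition in Definition 2 with some $\gamma<\sqrt{s/x}/20$. Consider the event
$$\mathcal F=\big\{\hat R\le\tfrac12+\gamma\sqrt{x/N}\big\}.$$
By (17), $P_0(\mathcal F)\ge1-\delta$. Since $5\gamma\sqrt{xs}\,\sigma_l<s\sigma_l/4$, (16) and (17) give $P_{lA}(\mathcal F)\le\delta$ for all $l$ and $A$. The total variation distance is then at least $1-2\delta\ge3/4$, a contradiction. Therefore
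$$\Gamma\ge\frac{\sqrt{s/x}}{20}\gtrsim\frac{(\log N)^{1/4}}{\sqrt x}.\qquad∎$$

Repeated sites are not essential here. The argument uses finitely many fixed plans, mean functions and moduli. The risks, costs and likelihoods that it compares are continuous in the site locations. A sufficiently small perturbation therefore makes the sites distinct and changes only the constant.

### B.8 Proof of Corollary 1

For each fixed $k$, the infill condition gives $\rho_k\to0$ as $N\to\infty$. So $\min_k(\rho_k+k^{-1/2})\to0$, which forces $\rho_{k_N}\to0$ and $k_N\to\infty$.

The function
$$\omega(u)=\max_m\ \sup_{S:\,d(S,S^{\rm test}_m)\le u}|\bar\ell(S)-\bar\ell(S^{\rm test}_m)|$$
satisfies Assumption 2 on test–validation pairs, and it tends to $0$ as $u\to0$. Also $\|\pi^{(k)}\|^2\le\|w(\pi^{(k)})\|_\infty\le1/k$. By (4), with probability at least $1-1/(k_N+1)$,
$$|\hat R-R|\le C\Bigg(\omega(\rho_{k_N})+\sqrt{\frac{1+\log(k_N+1)}{k_N}}\Bigg),$$
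and the right side tends to $0$. ∎
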